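# On differentially private eigendecomposition with optimal backward error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kapralov and Talwar gave a rank-$k$ approximation algorithm that is $\epsilon$-differentially private under unit spectral norm perturbations. On a $d\times d$ positive semidefinite matrix its spectral error is $\lambda_{k+1}+\delta\lambda_1$, provided that $\lambda_1\ge Cdk^3/(\epsilon\delta^6)$. Hardt and Roth later obtained additive error $O(dk^2\log d/\epsilon)$ under a decay assumption on the spectrum.

We show that, with the same privacy and no assumption on the input, one can release the *exact* rank-$k$ truncated SVD of a matrix within spectral distance $O(dk/\epsilon)$ of the input. This single output has optimal additive error, up to an absolute constant, in every unitarily invariant norm. The cost is essentially one eigendecomposition.

We also characterize what one release can achieve for all ranks together. Up to constants, distances $\alpha_1\le\dots\le\alpha_d$ are attainable simultaneously if and only if $\sum_k d/\alpha_k\le\epsilon$.

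## 1 Introduction

A truncated singular value decomposition answers many questions at once. It identifies the principal directions of a matrix, reports their weights, and is a best low rank approximation in every unitarily invariant norm. When the matrix is built from personal data, one would like a private substitute with all of these properties.

Kapralov and Talwar [15] studied this problem under $\epsilon$-differential privacy, where one individual may change the input by any matrix of spectral norm at most one. Their main theorem concerns a positive semidefinite (psd) matrix $A\in\mathbb R^{d\times d}$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. It produces a matrix $B$ of rank at most $k$ with

$$\|A-B\|\le\lambda_{k+1}+\delta\lambda_1\quad\text{whenever}\quad\lambda_1\ge Cdk^3/(\epsilon\delta^6).\tag{1.1}$$

A bound of this type can say little about $B$, however small its additive term. Take $k=1$, $A=\mathrm{diag}(2L,L,0)$ and $B=2Lvv^T$ with $v=(\sqrt3/2,0,1/2)^T$. Then $\|A-B\|=\lambda_2$ exactly. Yet $v$ is $30$ degrees away from the top eigenvector, and the Frobenius error is $\sqrt3L$ where $L$ is possible.

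We therefore use the stricter standard of numerical linear algebra. Let $v_1,\dots,v_k$ be orthonormal and let $\mu_1\ge\dots\ge\mu_k$. The pairs $(\mu_i,v_i)$ have *backward error at most $\tau$* for $A$ if some symmetric $\tilde A$ satisfies

$$\|\tilde A-A\|\le\tau,\qquad \tilde Av_i=\mu_iv_i,\qquad\mu_i=\lambda_i(\tilde A)\qquad(i\le k).\tag{1.2}$$

We call $\tilde A$ a *witness*. How small can $\tau$ be for a private algorithm? Publishing a noisy copy of the whole matrix gives $\tau=O(d^2/\epsilon)$, and we know of no better published bound valid for all inputs.

**Our results.** We show that the answer is $\Theta(dk/\epsilon)$, deduce optimal rank-$k$ approximation in all unitarily invariant norms, and determine the price of serving all $k$ at once.

**Top eigenpairs.** The basic result needs no eigenvalue gap and no bound on $\|A\|$.

THEOREM 1.1. *For all $\epsilon>0$ and $1\le k\le d$ there is an $\epsilon$-differentially private algorithm that, given a symmetric $d\times d$ matrix, outputs $k$ pairs with backward error $O(dk/\epsilon)$ with probability at least $1-e^{-2d}$. If $k=o(d)$, the backward error is at most $9dk/\epsilon$ with probability $1-o(1)$. The algorithm uses one $d\times d$ and one $k\times k$ eigendecomposition, and $O(d^2k)$ further operations.*

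By Weyl's inequality, (1.2) gives $\|Av_i-\lambda_iv_i\|_2\le2\tau$. So each $v_i$ is an approximate eigenvector for the correct eigenvalue.

**Rank-$k$ approximation.** A *$k$-truncation* of a matrix is the sum of the first $k$ terms of one of its singular value decompositions. Let $A_k$ be a $k$-truncation of $A$. Let $\Pi_k$ be the matrix of the same shape with ones in its first $k$ diagonal positions and zeros elsewhere.

THEOREM 1.2. *Let $k\le\min\{d_1,d_2\}$ and $d=d_1+d_2$. There is an $\epsilon$-differentially private algorithm, with the cost stated in Theorem 1.1, that maps $A\in\mathbb R^{d_1\times d_2}$ to a matrix $B$ of rank at most $k$ such that, with probability at least $1-e^{-d}$:*

1. *$B$ is a $k$-truncation of a matrix within spectral distance $O(dk/\epsilon)$ of $A$;*
2. *for all unitarily invariant norms $\phi$ simultaneously,*
$$\phi(A-B)\le\phi(A-A_k)+O(dk/\epsilon)\cdot\phi(\Pi_k).$$

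*For psd inputs the output can be taken psd.*

The additive error is $O(dk/\epsilon)$ in spectral norm, $O(dk^{3/2}/\epsilon)$ in Frobenius norm and $O(dk^2/\epsilon)$ in nuclear norm. The spectral case alone relaxes the hypothesis of (1.1) to $\lambda_1\ge Cdk/(\epsilon\delta)$.

**All ranks at once.** The rank is often chosen only after the decomposition has been published.

THEOREM 1.3. *Let $0<\alpha_1\le\dots\le\alpha_d$ satisfy $\sum_kd/\alpha_k\le\epsilon$. There is an $\epsilon$-differentially private algorithm that, given a symmetric $d\times d$ matrix, outputs $d$ pairs such that, with probability at least $1-e^{-d}$, for every $k$ the first $k$ pairs have backward error $O(\alpha_k)$. It makes at most $d$ calls to the algorithm of Theorem 1.1.*

For example, one may take $\alpha_k=dk(1+\ln d)/\epsilon$.

**Lower bounds.** For $\epsilon\le1$ all three theorems are tight up to absolute constants. The error in Theorem 1.2 is necessary for each norm $\phi$ separately, already on psd inputs (Theorem 5.1). The condition $\sum_kd/\alpha_k=O(\epsilon)$ is necessary as well (Theorem 5.2). Serving all ranks therefore costs a factor $\Theta(\log d)$ in backward error.

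**Related work.** Private PCA by input perturbation goes back to Blum et al. [4]. Its Gaussian version is analyzed under $(\epsilon,\delta)$-privacy in [11, 19, 22], where the whole noisy matrix is private and truncation is post-processing. The exponential mechanism is used in [6, 15], and for rank-one changes to a covariance matrix in [1, 17, 20]. The last three papers bound the captured variance or the Frobenius error, and their Frobenius bounds grow with the top eigenvalues. Chen, Sridharan and Steurer [7] use sketching to make the cost of pure privacy scale with intrinsic dimension in several other problems.

**Comparison to [13].** The best published bound that we know in the model of [15] is due to Hardt and Roth [13, Corollary 1.4]. It is $\|A-B\|\le\sigma_{k+1}+O(dk^2\log d/\epsilon)$, under an assumption on the decay of the singular values. Theorem 1.2 removes the assumption and a factor $k\log d$, and it replaces the spectral guarantee by a backward one. Their power iteration, developed further in [12], has the advantage of exploiting sparsity.

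**Comparison to [9].** D'Orsi, Novikov and McKelvie obtain optimal pure private matrix release in all Schatten norms when neighbors are close in *nuclear* norm. A unit spectral perturbation can have nuclear norm $d$, so in our model their spectral error becomes $O(d^2/\epsilon)$.

**Techniques.** We add Gaussian noise of a random, secret variance and keep only the top $k$-dimensional eigenspace. Such variance mixtures are a classical way to generate the Euclidean $K$-norm noise of [14]. Our noise, however, is about $d/k$ times too small to make the matrix private, so the proof must work with the law of the eigenspace.

The density of that law involves a solution of the heat equation. We compare the density at input $A$ and variance $t$ with the density at a neighbor $A'$ and a slightly larger variance. The comparison follows the method of Li and Yau [18], who integrate a differential inequality along a space-time path. Their general inequality would charge for all $\Theta(d^2)$ dimensions. We pay only for $dk$, because the Jacobian that separates the top $k$ eigenvalues from the rest turns out to be subharmonic, with room to spare.

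Two related ideas have appeared in privacy. Harnack inequalities are used for Rényi privacy on manifolds in [5]. Zou [23] uses a lower bound on the second derivative of a log-likelihood, together with mixing, to obtain pure privacy for query release.

**Open problems.** We do not determine the best leading constant, or the optimal backward error under $(\epsilon,\delta)$-privacy. We also do not know whether serving all ranks costs a logarithm when only $\|A-B\|$ is measured.

**Organization.** Section 2 collects standard facts. Section 3 gives the mechanism and its accuracy, and Section 4 derives Theorems 1.2 and 1.3. Section 5 contains the lower bounds. The privacy proof, which is the main technical step, is in Section 6.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order, the latter padded with zeros. We put $\|X\|_{(j)}=\sum_{i\le j}\sigma_i(X)$, $x_+=\max\{x,0\}$, and $P^\perp=I-P$ for a projector $P$. The space $\mathrm{Sym}_d$ of real symmetric matrices carries the Frobenius inner product.

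DEFINITION 2.1. *An algorithm $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(A)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal S]$ for every measurable $\mathcal S$ and all inputs with $\|A-A'\|\le1$.*

Post-processing preserves privacy, and privacy parameters add under adaptive composition [10]. On a convex set of inputs, the definition gives the factor $e^{\epsilon\lceil\|A-A'\|\rceil}$ for arbitrary $A,A'$. This is called group privacy.

FACT 2.1. ([3])

1. *(Weyl) Each $\sigma_i$ and $\lambda_i$ is 1-Lipschitz in spectral norm, and $\lambda_i$ is monotone in the psd order.*
2. *(Ky Fan) $\|X\|_{(j)}$ is the maximum of $\sum_iu_i^TXw_i$ over orthonormal systems $(u_i)$, $(w_i)$ of at most $j$ vectors.*
3. *(Ky Fan) If $\|X\|_{(j)}\le\|Y\|_{(j)}$ for all $j$, then $\phi(X)\le\phi(Y)$ for every unitarily invariant norm $\phi$.*

Let $\mathrm{GOE}_d$ denote the standard Gaussian law on $\mathrm{Sym}_d$. It is the law of $(G+G^T)/2$ when $G$ has independent $N(0,1)$ entries.

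FACT 2.2. (See [8].) *If $W\sim\mathrm{GOE}_d$, $\xi\sim\chi^2_n$ and $u\ge0$, then*
$$\Pr[\|W\|>\sqrt{2d}+u]\le2e^{-u^2/2},\qquad\Pr[\sqrt\xi>\sqrt n+u]\le e^{-u^2/2}.$$
*An $\ell\times r$ matrix with independent $N(0,1)$ entries has expected spectral norm at most $\sqrt\ell+\sqrt r$. By the contraction principle, $\sqrt{\pi/2}$ times this bound holds for independent entries uniform on $[-1,1]$.*

**Model of computation.** We assume exact real arithmetic, Gaussian sampling and symmetric eigendecomposition. The sampler of [15] also starts from an eigenbasis of its input. We do not analyze rounding errors.

## 3 Top eigenpairs

For each $k$-dimensional subspace $\mathcal V\subseteq\mathbb R^d$, fix an orthonormal basis $V\in\mathbb R^{d\times k}$ that depends on $\mathcal V$ alone. For instance, apply Gram–Schmidt to the columns of the projector onto $\mathcal V$. Fix a basis $V_\perp$ of $\mathcal V^\perp$ in the same way.

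---
**Algorithm 1** TOP-PAIRS$(A,k,\epsilon)$

1. Draw independently $\xi\sim\chi^2_{dk+3}$, $W\sim\mathrm{GOE}_d$ and $W'\sim\mathrm{GOE}_k$.
2. $t\leftarrow10k\xi/\epsilon^2$.
3. $\mathcal V\leftarrow$ the span of the top $k$ eigenvectors of $X=A+\sqrt t\,W$.
4. $S\leftarrow V^TAV+\sqrt t\,W'$, where $V$ is the fixed basis of $\mathcal V$.
5. Compute orthonormal eigenvectors $w_i$ of $S$, with eigenvalues $\mu_1\ge\dots\ge\mu_k$.
6. **return** $(\mu_i,Vw_i)_{i\le k}$.
---

LEMMA 3.1. *With probability at least $1-5e^{-u^2/2}$, the output has backward error at most*
$$\frac{\sqrt{10k}}{\epsilon}\left(\sqrt{dk+3}+u\right)\left(2\sqrt{2d}+\sqrt{2k}+3u\right).$$

*Proof.* In the basis $[V,V_\perp]$ we have $X=X_1\oplus X_2$ with $\lambda_{\min}(X_1)\ge\lambda_{\max}(X_2)$. Put
$$\eta=\|S-X_1\|\le\sqrt t\,(\|W\|+\|W'\|),\qquad\tilde A=S\oplus(X_2-\eta I).$$
By Weyl's inequality $\lambda_{\min}(S)\ge\lambda_{\max}(X_2)-\eta$, so the output consists of the top $k$ eigenpairs of $\tilde A$. Moreover,
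$$\|\tilde A-A\|\le\eta+\|X-A\|\le\sqrt t\,(2\|W\|+\|W'\|).$$
Now apply Fact 2.2 to $\xi$, $W$ and $W'$. ∎

Taking $u=3\sqrt d$ gives backward error at most $C_0dk/\epsilon$, with $C_0=210$, except with probability $e^{-2d}$. For $k=o(d)$, taking $u=d^{1/4}$ gives $(\sqrt{80}+o(1))dk/\epsilon$. Together with the privacy guarantee of Theorem 6.1, this proves Theorem 1.1.

REMARK 3.1. *The matrix $X$ must stay secret. It is within $O(dk/\epsilon)$ of $A$, so Theorem 5.1 at rank $d$ shows that it is not $\epsilon$-differentially private when $\epsilon\le1$ and $k/d$ is small.*

## 4 Rank-$k$ approximation

### 4.1 A single rank

We first show that backward error controls every unitarily invariant norm. The perturbation may have full rank, but only $k$ of its singular values are charged.

LEMMA 4.1. *Let $B$ be a $k$-truncation of $\tilde A=A+N$, where $\|N\|\le\tau$. Then $\phi(A-B)\le\phi(A-A_k)+4\tau\phi(\Pi_k)$ for every unitarily invariant norm $\phi$.*

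*Proof.* By Fact 2.1(3) and the triangle inequality, it is enough to show that for all $j$
$$\|A-B\|_{(j)}\le\sum_{i\le j}\sigma_{k+i}(A)+4\tau\min\{j,k\}.\tag{4.1}$$
For $j\le k$ this follows from $\sigma_i(A-B)\le\sigma_{k+i}(\tilde A)+\tau\le\sigma_{k+i}(A)+2\tau$.

Let $j>k$. Let $P,Q$ be the rank-$k$ projectors onto the left and right singular vectors kept in $B$. Then $B=P\tilde AQ$ and $\tilde A-B=P^\perp\tilde AQ^\perp$. With $T=P^\perp AQ^\perp$ we get
$$A-B=T-PN-P^\perp NQ,$$
so $\|A-B\|_{(j)}\le\|T\|_{(j)}+2k\tau$. Concatenating the singular vectors of $PAQ$ and $T$ in Fact 2.1(2) gives
$$\|PAQ\|_{(k)}+\|T\|_{(j)}\le\|A\|_{(k+j)}.$$
Finally, $\|PAQ\|_{(k)}\ge\|\tilde A\|_{(k)}-k\tau\ge\|A\|_{(k)}-2k\tau$. These three bounds give (4.1). ∎

Next we turn eigenpairs into a truncation. Suppose that $A$ is psd and (1.2) holds. Then $\tilde A\succeq-\tau I$, so replacing its negative eigenvalues by zero moves it by at most $\tau$. Hence $B=\sum_i(\mu_i)_+v_iv_i^T$ is a $k$-truncation of a matrix within $2\tau$ of $A$.

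For rectangular $A$ we use the dilation $\hat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, which preserves spectral distances. A witness for $\hat A$ need not be a dilation, so an argument is required.

LEMMA 4.2. *Given $\tau>0$ and $k$ pairs with backward error at most $\tau$ for $\hat A$, one can compute, without access to $A$, a $k$-truncation of a matrix within $8\tau$ of $A$.*

*Proof.* Let $r$ be the number of indices $i\le k$ with $\mu_i\ge2\tau$. Put $\Lambda=\mathrm{diag}(\mu_1,\dots,\mu_r)$ and $Z=[v_1,\dots,v_r]$, and split $Z$ into its first $d_1$ rows $Z_1$ and its last $d_2$ rows $Z_2$. The output is
$$B=Z_1\Lambda Z_2^+,$$
where $Z_2^+$ is the pseudoinverse and $B=0$ if $r=0$. By (1.2), $\hat AZ=Z\Lambda+R$ with $\|R\|\le\tau$. Split $R$ into $R_1,R_2$ in the same way.

We first check that $Z_1$ and $Z_2$ are well conditioned. Let $D=I_{d_1}\oplus(-I_{d_2})$, and let $x$ be a unit eigenvector of $Z^TDZ=Z_1^TZ_1-Z_2^TZ_2$ with eigenvalue $\gamma$. Since $D\hat A$ is antisymmetric,
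$$0=x^TZ^TD\hat AZx=\gamma\,x^T\Lambda x+x^TZ^TDRx.$$
Hence $|\gamma|\le1/2$. As $Z_1^TZ_1+Z_2^TZ_2=I$, both summands are at least $I/4$. Thus $\|Z_1^+\|,\|Z_2^+\|\le2$.

Let $P=Z_1Z_1^+$, $Q=Z_2Z_2^+$ and $T=P^\perp AQ^\perp$. Then
$$B=PBQ,\qquad AQ-B=R_1Z_2^+,\qquad Q^\perp A^TP=Q^\perp R_2Z_1^+.$$
Since $A=AQ+PAQ^\perp+T$, it follows that
$$\|AQ-B\|\le2\tau,\qquad\|A-B-T\|\le4\tau.$$
For unit vectors $x,y$ in the ranges of $P^\perp,Q^\perp$, the vector $z=(x;y)/\sqrt2$ is orthogonal to the columns of $Z$. So, with $\tilde A$ the witness,
$$x^TAy=z^T\hat Az\le\lambda_{r+1}(\tilde A)+\tau.$$

**Case $r<k$.** Here $\|T\|\le3\tau$, so $\|A-B\|\le7\tau$. The matrix $B$ is a $k$-truncation of itself.

**Case $r=k$.** Here $\|T\|\le\mu_k+\tau$. On the range of $Z$, the dilations of $PAQ$ and $A$ have the same quadratic form, which is at least $\mu_k-\tau$ on unit vectors. By the min-max principle $\sigma_k(PAQ)\ge\mu_k-\tau$, and so $\sigma_k(B)\ge\mu_k-3\tau$. Obtain $T'$ from $T$ by capping its singular values at $\sigma_k(B)$. Then $\|T-T'\|\le4\tau$, and $B$ is a $k$-truncation of $B+T'$. ∎

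To prove Theorem 1.2, run Algorithm 1 on $\hat A$, apply Lemma 4.2 with $\tau=C_0dk/\epsilon$, and invoke Lemma 4.1. For psd inputs, run it on $A$ itself and take positive parts. Both constructions are post-processing.

### 4.2 All ranks

We release the pairs in blocks of geometrically increasing error. As in Amin et al. [1], each step works in the orthogonal complement of the vectors already released.

---
**Algorithm 2** ALL-PAIRS$(A,\alpha_1,\dots,\alpha_d)$

For each nonempty block $K_j=\{k:4^j\le\alpha_k<4^{j+1}\}$, in increasing order of $j\in\mathbb Z$:

1. Let $U$ be an orthonormal basis of the orthogonal complement of the released vectors. Let $\mu^*$ be the last released value, or $+\infty$ if there is none.
2. Run TOP-PAIRS$(U^TAU,|K_j|,\epsilon_j)$ with $\epsilon_j=\sum_{k\in K_j}d/\alpha_k$.
3. For each returned pair $(\mu,v)$, in order, release $(\min\{\mu,\mu^*\},Uv)$.
---

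*Proof of Theorem 1.3.* The map $A\mapsto U^TAU$ does not increase spectral distances, and $\sum_j\epsilon_j\le\epsilon$. So privacy follows by composition.

Apply Lemma 3.1 to each call with $u=3\sqrt d$, where $d$ is the original dimension. Except with probability $de^{-2d}\le e^{-d}$, for every $j$ the call for $K_j$ has backward error at most
$$C_0d|K_j|/\epsilon_j\le\tau_j:=C_04^{j+1}.$$
We show by induction that the list released through block $j$ has backward error at most $8\tau_j$. This is immediate for the first block.

For a later block, the preceding list has backward error at most $2\tau_j$. In the basis formed by the released vectors and $U$, its witness is $\Lambda\oplus Y$, where $Y\preceq\mu^*I$ and $\|Y-U^TAU\|\le2\tau_j$. Let $Y'$ be a witness for the new call. Then $\|Y'-Y\|\le3\tau_j$, so $Y'\preceq(\mu^*+3\tau_j)I$. Capping the eigenvalues of $Y'$ at $\mu^*$ therefore gives $Y''$ with $\|Y''-Y'\|\le3\tau_j$. The matrix $\Lambda\oplus Y''$ is a witness for the extended list, at distance at most $2\tau_j+6\tau_j$ from $A$.

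A witness for a list is also a witness for each of its prefixes. For $k\in K_j$, the first $k$ pairs thus have backward error at most $8\tau_j\le32C_0\alpha_k$. ∎

## 5 Lower bounds

Throughout this section $d\ge2$ and $0<\epsilon\le1$. Both proofs hide a random matrix in an off-diagonal block of a psd input.

### 5.1 A single rank

The first proof is a volume form of the packing arguments in [14, 15]. The use of a Gaussian block together with the inequality $\|X\|_F^2\le\|X\|\|X\|_*$ appears in [9].

THEOREM 5.1. *Let $1\le k\le d$ and let $\phi$ be a unitarily invariant norm. Suppose that an $\epsilon$-differentially private algorithm, on every psd $A$ of rank at most $k$, outputs with probability at least $1/2$ a matrix $B$ with $\phi(A-B)\le\alpha\phi(\Pi_k)$. Then $\alpha\ge c\,dk/\epsilon$ for an absolute constant $c>0$.*

*Proof.* Put $r=\min\{k,\lfloor d/2\rfloor\}$, $\ell=d-r$, $n=r\ell\ge dk/6$ and $L=n/\epsilon$. Let $Y\in\mathbb R^{\ell\times r}$ have independent $N(0,s^2)$ entries with $s=L/(8\sqrt d)$. By Fact 2.2 and Markov's inequality, $\|Y\|\le L$ with probability at least $3/4$. The input
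$$A(Y)=\begin{pmatrix}LI_r&Y^T\\Y&YY^T/L\end{pmatrix}$$
is psd of rank $r$, and has norm at most $2L$ when $\|Y\|\le L$.

Let $\hat Y$ be the lower left block of $B$. Fact 2.1(3) gives $\phi(X)\ge\phi(\Pi_k)\|X\|_{(k)}/k$ for every $X$. So whenever the algorithm succeeds, $\|Y-\hat Y\|_*\le\|A(Y)-B\|_{(k)}\le k\alpha$. Hence the event
$$\|Y\|\le L,\qquad\|Y-\hat Y\|_*\le k\alpha\tag{5.1}$$
has probability at least $3/8$. Since $\epsilon\lceil2L\rceil\le3n$, group privacy shows that it has probability at least $\frac38e^{-3n}$ when the algorithm is run on the zero matrix instead.

In that experiment $\hat Y$ is independent of $Y$. For fixed $\hat Y$, the matrices satisfying (5.1) form a set of Frobenius diameter at most $\rho=2\sqrt{Lk\alpha}$. A ball of radius $\rho$ in $\mathbb R^n$ has volume at most $(2\pi e\rho^2/n)^{n/2}$, and the density of $Y$ is at most $(2\pi s^2)^{-n/2}$. Therefore
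$$\frac38e^{-3n}\le\left(\frac{e\rho^2}{ns^2}\right)^{n/2}\le\left(\frac{1536\,e\,\alpha}{L}\right)^{n/2},$$
which gives $\alpha=\Omega(L)=\Omega(dk/\epsilon)$. ∎

By Section 4.1, backward error $\Omega(dk/\epsilon)$ is necessary too.

### 5.2 All ranks

To add up the costs of different ranks we use Knothe's triangular map [16], in the manner of Gromov's proof of the isoperimetric inequality [21].

LEMMA 5.1. *Let $\ell+r=d$, and let $f$ be a positive probability density on $\mathbb R^{\ell\times r}$ such that $\log f$ is $\kappa$-Lipschitz in spectral norm. Then for any intervals $I_{ik}$ of positive length,*
$$\sum_{i,k}\frac{\Pr_{Y\sim f}[Y_{ik}\in I_{ik}]^2}{|I_{ik}|}\le\kappa\sqrt d.$$

*Proof.* List the entries of $Y$ as $y_1,y_2,\dots$, and index the intervals likewise. Let $f_j(\cdot\mid y_{<j})$ be the conditional density of $y_j$ given the earlier entries, and put
$$T_j=2\int_{-\infty}^{y_j}f_j(z\mid y_{<j})\,dz-1.$$
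Under $f$ the $T_j$ are independent and uniform on $[-1,1]$. Arrange them in an $\ell\times r$ matrix $T$.

We integrate by parts in $y_j$. There are no boundary terms: $T_j$ is bounded, and since $|\partial_jf|\le\kappa f$, the density tends to zero at both ends of almost every coordinate line. Thus, by Fact 2.2,
$$2\sum_j\mathbf E\,f_j(y_j\mid y_{<j})=\sum_j\mathbf E\,\partial_jT_j=-\mathbf E\langle T,\nabla\log f\rangle\le\kappa\,\mathbf E\|T\|\le2\kappa\sqrt d.$$
On the other hand, the Cauchy–Schwarz and Jensen inequalities give
$$\mathbf E\,f_j(y_j\mid y_{<j})=\mathbf E\int f_j(z\mid y_{<j})^2dz\ge\frac{\mathbf E\big[\Pr[y_j\in I_j\mid y_{<j}]^2\big]}{|I_j|}\ge\frac{\Pr[y_j\in I_j]^2}{|I_j|}.\qquad∎$$

THEOREM 5.2. *Let $0<\alpha_1\le\dots\le\alpha_d$. Suppose that an $\epsilon$-differentially private algorithm on psd matrices outputs a list of $k$ pairs for each $k\le d$. Suppose that for every input and every $k$, the $k$-th list has backward error at most $\alpha_k$ with probability at least $1/2$. Then $\sum_kd/\alpha_k=O(\epsilon)$.*

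*Proof.* Let $r=\lfloor d/2\rfloor$ and $\ell=d-r$. Draw $Y\in\mathbb R^{\ell\times r}$ with density proportional to $e^{-\epsilon\|Y\|}$, and let $R$ be the median of $\|Y\|$. With $D=\mathrm{diag}(r,r-1,\dots,1,0,\dots,0)$ and $L$ large, use the input
$$A(Y)=LD+\begin{pmatrix}0&Y^T\\Y&0\end{pmatrix}+\|Y\|\,I.$$
It is psd, and $\|A(Y)-A(Y')\|\le2\|Y-Y'\|$.

**Decoding.** For $k\le r$, let $(\mu,v)$ be the last pair of the $k$-th list, with the sign chosen so that $\langle v,e_k\rangle\ge0$. Define the $k$-th column of $\hat Y$ by rounding the last $\ell$ coordinates of $\mu v$ to a rational vector within distance $\alpha_k/2$.

Suppose that $\|Y\|\le R$ and that the list has a witness $\tilde A$ within $\alpha_k$ of $A(Y)$. Then $\|\tilde A/L-D\|\le(2R+\alpha_k)/L$. The $k$-th eigenvalue of $D$ is simple, so $v\to e_k$ as $L\to\infty$, uniformly over such $Y$ and $\tilde A$. The last $\ell$ rows of $\tilde A$ form a matrix of norm at most $2R+\alpha_k$, which maps $e_k$ to within $\alpha_k$ of $Ye_k$. Since $\mu v=\tilde Av$, a large enough $L$ ensures $\|(\hat Y-Y)e_k\|_2\le2\alpha_k$.

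This happens with probability at least $1/4$. When it does, at least half of the entries in column $k$ are estimated to within $a_k=3\alpha_k/\sqrt\ell$. So the probabilities $p_{ik}=\Pr[|\hat Y_{ik}-Y_{ik}|\le a_k]$ satisfy $\sum_ip_{ik}\ge\ell/8$, and hence
$$\sum_ip_{ik}^2\ge\ell/64.\tag{5.2}$$

**The posterior.** The estimate $\hat Y$ takes countably many values. Fix a value $o$ of positive probability, and let $\psi(Y)=\log\Pr[\hat Y=o\mid Y]$. By group privacy $\psi$ is finite and $|\psi(Y)-\psi(Y')|\le2\epsilon\|Y-Y'\|+1$. The function
$$\tilde\psi(Y)=\inf_{Y'}\{\psi(Y')+2\epsilon\|Y-Y'\|\}$$
is therefore $2\epsilon$-Lipschitz and satisfies $\psi-1\le\tilde\psi\le\psi$.

Consider the density proportional to $e^{\tilde\psi(Y)-\epsilon\|Y\|}$. Its logarithm is $3\epsilon$-Lipschitz, and it is at least $e^{-1}$ times the conditional density of $Y$ given $\hat Y=o$. Apply Lemma 5.1 to it with $I_{ik}=[o_{ik}-a_k,o_{ik}+a_k]$. Averaging over $o$ and using Jensen's inequality gives
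$$\sum_{i,k}\frac{p_{ik}^2}{2a_k}\le3e^2\epsilon\sqrt d.$$
With (5.2) and $\ell\ge d/2$, this yields $\sum_{k\le r}d/\alpha_k=O(\epsilon)$. The terms are non-increasing and $r\ge d/3$, so the full sum is at most three times as large. ∎

## 6 Privacy of the mechanism

The output of Algorithm 1 is a function of $(\mathcal V,S)$, so it suffices to show that this pair is private. We compute its density for a fixed $t$, prove a differential inequality for that density, and then average over $t$.

Put $\ell=d-k$. For a fixed subspace $\mathcal V$ and a symmetric matrix $A$, write
$$A_{11}=V^TAV,\qquad A_{21}=V_\perp^TAV,\qquad A_{22}=V_\perp^TAV_\perp.$$

### 6.1 The output density

On the Euclidean space $\mathcal E=\mathrm{Sym}_k\times\mathrm{Sym}_\ell$ define
$$h(M_1,M_2)=\prod_{i\le k,\ j\le\ell}\big(\lambda_i(M_1)-\lambda_j(M_2)\big)_+,\qquad H_t(M)=\mathbf E\,h(M+\sqrt t\,G),$$
where $G$ is a standard Gaussian in $\mathcal E$. The function $h$ is continuous, nonnegative, not identically zero and of polynomial growth. Hence $H_t$ is positive and smooth for $t>0$, and $\partial_tH_t=\frac12\Delta H_t$.

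If $k=d$, then $h=H_t=1$ and Lemmas 6.1–6.3 are immediate. Their proofs assume $k<d$.

LEMMA 6.1. *Let $n=k\ell+k(k+1)/2$. Given $t$, the density of $(\mathcal V,S)$ with respect to the uniform measure on subspaces times Lebesgue measure is*
$$p_t(A)=c\,t^{-n/2}e^{-a^2/(2t)}H_t(A_{11},A_{22}),\qquad a^2=2\|A_{21}\|_F^2+\|S-A_{11}\|_F^2,\tag{6.1}$$
*where $c$ depends only on $d$ and $k$.*

*Proof.* Weyl's integration formula [2, Section 4.1] states that for measurable $F\ge0$,
$$\int_{\mathrm{Sym}_d}F=c_d\int_{O(d)}\int_{z_1>\dots>z_d}F\big(Q\,\mathrm{diag}(z)\,Q^T\big)\prod_{i<j}(z_i-z_j)\,dz\,dQ,$$
where $dQ$ is Haar measure. Replace $Q$ by $Q(Q_1\oplus Q_2)$ and average over $Q_1\in O(k)$ and $Q_2\in O(\ell)$. Then apply the formula in reverse in dimensions $k$ and $\ell$. What remains is the product of the factors with $i\le k<j$ and the constraint $z_k>z_{k+1}$, which together form $h$. Thus
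$$\int_{\mathrm{Sym}_d}F=c'\int_{O(d)}\int_{\mathcal E}F\big(Q(M_1\oplus M_2)Q^T\big)\,h(M)\,dM\,dQ.$$
Where $h(M)>0$, the top $k$-dimensional eigenspace of $Q(M_1\oplus M_2)Q^T$ is the span $\mathcal V$ of the first $k$ columns of $Q$. The inner integral depends only on $\mathcal V$, so we may evaluate it at $Q=[V,V_\perp]$.

Take $F$ to be the density of $X$, namely $(2\pi t)^{-d(d+1)/4}e^{-\|X-A\|_F^2/(2t)}$, times a test function of its top eigenspace. We have
$$\|Q(M_1\oplus M_2)Q^T-A\|_F^2=\|M_1-A_{11}\|_F^2+\|M_2-A_{22}\|_F^2+2\|A_{21}\|_F^2,$$
and $\dim\mathrm{Sym}_d-\dim\mathcal E=k\ell$. So $\mathcal V$ has density $c''t^{-k\ell/2}e^{-\|A_{21}\|_F^2/t}H_t(A_{11},A_{22})$. Multiplying by the Gaussian density of $S$ given $\mathcal V$ gives (6.1). ∎

### 6.2 Subharmonicity of the Jacobian

Let $J=(I_k/\sqrt k,\,0)$, a unit vector in $\mathcal E$. On the open set $\{h>0\}$, the function $h$ equals the polynomial $\det(M_1\otimes I-I\otimes M_2)$.

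LEMMA 6.2. *On the set $\{h>0\}$ one has $\Delta h\ge\frac12\partial_J^2h$.*

*Proof.* Conjugation by $O(k)\times O(\ell)$ is an isometry of $\mathcal E$ that preserves $h$ and $J$. We may therefore work at a point $M=(\mathrm{diag}(x),\mathrm{diag}(y))$ with $x_1\ge\dots\ge x_k>\max_jy_j$. For a cell $e=(i,j)$ of the $k\times\ell$ grid, put $r_e=1/(x_i-y_j)>0$.

For a direction $U=(U_1,U_2)$ let $\bar U=U_1\otimes I-I\otimes U_2$, a symmetric matrix indexed by cells. For small $s$ we have $h(M+sU)=h(M)\det(I+s\,\mathrm{diag}(r)\bar U)$. Expanding to second order gives
$$\frac{\partial_U^2h}{h}=\sum_{e\ne f}r_er_f\left(\bar U_{ee}\bar U_{ff}-\bar U_{ef}^2\right).\tag{6.2}$$
Here and below, pairs of cells are ordered. Let $\Sigma_{\rm row}$ and $\Sigma_{\rm col}$ be the sums of $r_er_f$ over pairs of distinct cells in a common row and in a common column, respectively.

We sum (6.2) over an orthonormal basis of $\mathcal E$, starting with the directions that have $U_2=0$.

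- The directions $U_1=e_ie_i^T$ contribute $\Sigma_{\rm row}$ in total.
- The direction $U_1=(e_ie_{i'}^T+e_{i'}e_i^T)/\sqrt2$, for $i<i'$, contributes $-\sum_jr_{ij}r_{i'j}$. These add up to $-\Sigma_{\rm col}/2$.

In the same way, the directions with $U_1=0$ contribute $\Sigma_{\rm col}-\Sigma_{\rm row}/2$. Hence
$$\frac{\Delta h}{h}=\frac{\Sigma_{\rm row}+\Sigma_{\rm col}}2.\tag{6.3}$$

For $U=J$, formula (6.2) reads
$$k\,\frac{\partial_J^2h}{h}=\sum_{e\ne f}r_er_f=\Sigma_{\rm col}+\sum_{j\ne j'}\Big(\sum_ir_{ij}\Big)\Big(\sum_ir_{ij'}\Big).$$
Both $r_{ij}$ and $r_{ij'}$ are non-decreasing in $i$. By Chebyshev's sum inequality, each product on the right is at most $k\sum_ir_{ij}r_{ij'}$. So the right side is at most $\Sigma_{\rm col}+k\Sigma_{\rm row}$, which by (6.3) is at most $2k\,\Delta h/h$. ∎

We now transfer this inequality to $H_t$.

LEMMA 6.3. *Let $q=\partial_J\log H_t$. At every point of $\mathcal E$ and for every $t>0$:*

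1. *$\partial_t\log H_t\ge q^2/4-1/(4t)$;*
2. *$\partial_U\log H_t\ge-2\sqrt k\,q$ whenever $\|U_1\|,\|U_2\|\le1$.*

*Proof.* The operator $\mathcal L=\Delta-\frac12\partial_J^2$ becomes the Laplacian after rescaling the coordinate along $J$. In the rescaled coordinates, $h$ satisfies the sub-mean-value inequality on all small balls around any given point. Where $h>0$ this follows from Lemma 6.2. Where $h=0$ it holds because $h\ge0$ everywhere.

Being continuous, $h$ is therefore subharmonic in these coordinates, and it satisfies the sub-mean-value inequality on all balls. So does $H_t$, which is an average of translates of $h$. Since $H_t$ is smooth, $\mathcal LH_t\ge0$. Consequently
$$\partial_t\log H_t=\frac{\Delta H_t}{2H_t}\ge\frac{\partial_J^2H_t}{4H_t}=\frac{q^2+\partial_J^2\log H_t}4.$$
Write $|\cdot|$ for the norm of $\mathcal E$. Up to a constant factor, $e^{|M|^2/(2t)}H_t(M)$ equals $\int e^{\langle M,z\rangle/t}h(z)e^{-|z|^2/(2t)}dz$, which is log-convex in $M$ by Hölder's inequality. Thus $\partial_J^2\log H_t\ge-1/t$, and part 1 follows.

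By Weyl's monotonicity, $h$ is non-decreasing in $M_1$ and non-increasing in $M_2$ in the psd order. It is also invariant under adding multiples of $(I,I)$. The function $H_t$ inherits these properties, so for $s\ge0$
$$H_t(M+sU)\ge H_t\big(M+s(-I,I)\big)=H_t(M-2s\sqrt k\,J).$$
Differentiating at $s=0$ gives part 2. ∎

### 6.3 A Harnack inequality

The next lemma shows that a small increase in variance compensates for any unit change of the input. Put $\nu=(dk+1)/2$. Since $n\le dk$, we have $\nu\ge n/2+1/4$.

LEMMA 6.4. *Let $\|A'-A\|\le1$ and $t_0,\theta>0$. At every $(\mathcal V,S)$,*
$$(t_0+\theta)^\nu\,p_{t_0+\theta}(A')\ge e^{-5k/\theta}\,t_0^\nu\,p_{t_0}(A).$$

*Proof.* Let $E=A'-A$. We follow (6.1) along the path with input $A+sE$ and variance $t=t_0+s\theta$, for $s\in[0,1]$. The quantities $a$ and $q$ are evaluated at the current point.

Since $\|E_{11}\|_F^2+\|E_{21}\|_F^2=\|EV\|_F^2\le k$, the Cauchy–Schwarz inequality gives
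$$\frac12\frac{d}{ds}a^2\le a\sqrt{2\|E_{21}\|_F^2+\|E_{11}\|_F^2}\le a\sqrt{2k}.$$
Apply Lemma 6.3 with $U=(E_{11},E_{22})$. This gives
$$\frac d{ds}\log p_t(A+sE)\ge-\frac\theta t\Big(\frac n2+\frac14\Big)+\Big(\frac{\theta a^2}{2t^2}-\frac{a\sqrt{2k}}t\Big)+\Big(\frac{\theta q^2}4-2\sqrt k\,q\Big).$$
The second bracket is a quadratic in $a/t$ with minimum $-k/\theta$. The third is a quadratic in $q$ with minimum $-4k/\theta$. So the derivative is at least $-\nu\theta/t-5k/\theta$, and integrating over $s$ proves the lemma. ∎

### 6.4 Averaging over the variance

THEOREM 6.1. *Algorithm 1 is $\epsilon$-differentially private for every $\epsilon>0$.*

*Proof.* The variable $t$ has density $\gamma\,t^\nu e^{-bt}$ on $(0,\infty)$, where $b=\epsilon^2/(20k)$ and $\gamma$ is a normalizing constant. So $(\mathcal V,S)$ has density
$$p(A)=\gamma\int_0^\infty t^\nu e^{-bt}p_t(A)\,dt.$$
Let $\|A-A'\|\le1$ and $\theta=10k/\epsilon$. In the integral for $p(A')$, discard the range $t<\theta$ and apply Lemma 6.4:
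$$p(A')\ge\gamma\int_0^\infty(t+\theta)^\nu e^{-b(t+\theta)}p_{t+\theta}(A')\,dt\ge e^{-b\theta-5k/\theta}\,p(A).$$
Both $b\theta$ and $5k/\theta$ equal $\epsilon/2$. Hence $p(A)\le e^\epsilon p(A')$ at every $(\mathcal V,S)$. ∎
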